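\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\cost}{\mathfrak{C}}
\newcommand{\err}{\mathcal{E}}
\allowdisplaybreaks

\title{Multilevel Picard approximations for two\\
Hamilton-Jacobi-Bellman equations: a stability threshold\\
and superpolynomial cost for all sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
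Hutzenthaler and Nguyen found a Hamilton-Jacobi-Bellman equation for which the $L^2$-error of multilevel Picard (MLP) approximations of fixed depth $n$ and fixed Monte Carlo base $m$ grows at least like $d^{n/2}$ in the dimension $d$. We determine the stability threshold for this equation up to a constant factor. With $\Lambda=d/(m\sqrt n)$, the joint error in value and gradient is $\Lambda^{n/2}e^{O(n)}$ if $\Lambda$ is large, and it is exponentially small in $n$ if $\Lambda$ is small and $m\ge2$. For $m=n$, the logarithm of the cost of any fixed accuracy below one is of exact order $d^{2/3}\log d$, and the approximation of the value diverges in probability, uniformly over $2\le n\le cd^{2/3}$. For a second equation, with an additional constant drift and suitable terminal conditions, we prove that no choice of depth, sample sizes and time sampling density makes the cost polynomial in the dimension and the reciprocal accuracy.
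\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic control problems with many state variables lead to Hamilton-Jacobi-Bellman (HJB) equations in high dimension $d$. A numerical method is said to overcome the curse of dimensionality if it reaches accuracy $\varepsilon$ at a cost which is polynomial in $d$ and $1/\varepsilon$. We study how far multilevel Picard (MLP) approximations are from this property.

Both of our examples come from the following control problem. Let $d\ge3$ and $\beta\in\{0,1\}$, let $|\cdot|$ be the Euclidean norm, and let $W$ be a standard Brownian motion in $\R^d$. A controller steers $dX_s=(\beta,a_s)\,ds+dW_s$ with a progressively measurable process $a$ in the unit ball of $\R^{d-1}$ and maximizes $\E[g(X_1)]$. The HJB equation is
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\Delta_xu+f(\nabla_xu)=0,\quad u(1,\cdot)=g,\qquad f(z)=\beta z_1+|(z_2,\dots,z_d)|.
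\end{equation}
In the examples $g$ depends on $x_1$ only. The control then has no effect, and the value function, which solves \eqref{eq:pde}, is
\begin{equation}\label{eq:u}
u(t,x)=\E\bigl[g\bigl(x+(\beta(1-t),0,\dots,0)+W_{1-t}\bigr)\bigr].
\end{equation}

We define MLP approximations for arbitrary $f,g\in C(\R^d,\R)$ with $f(0)=0$. A \emph{scheme} consists of a probability density $\rho\colon(0,1)\to(0,\infty)$ and sample sizes $M_{n,\ell}\in\N$, $0\le\ell<n$. Let $Z^\theta$ and $\rr^\theta$, $\theta\in\bigcup_{j\in\N}\mathbb Z^j$, be independent, where $Z^\theta$ is standard normal in $\R^d$ and $\rr^\theta$ has density $\rho$. Put $\RR^\theta_t=t+(1-t)\rr^\theta$. The fields $\UU^\theta_n=(U^\theta_n,V^\theta_n)$ on $[0,1)\times\R^d$ approximate $(u,\nabla_xu)$. They are given by $\UU_0^\theta=0$ and
\begin{equation}\label{eq:mlp}
\begin{split}
\UU^\theta_n(t,x)&=(g(x),0)+\sum_{i=1}^{M_{n,0}}\frac{g(x+\sqrt{1-t}\,Z^{(\theta,0,-i)})-g(x)}{M_{n,0}}\Bigl(1,\frac{Z^{(\theta,0,-i)}}{\sqrt{1-t}}\Bigr)\\
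&\quad+\sum_{\ell=1}^{n-1}\sum_{i=1}^{M_{n,\ell}}\biggl[\frac{(1-t)\,D^\nu_\ell\bigl(\RR^\nu_t,x+\sqrt{\RR^\nu_t-t}\,Z^\nu\bigr)}{M_{n,\ell}\,\rho(\rr^\nu)}\Bigl(1,\frac{Z^\nu}{\sqrt{\RR^\nu_t-t}}\Bigr)\biggr]_{\nu=(\theta,\ell,i)},
\end{split}
\end{equation}
where $D_\ell^{(\theta,\ell,i)}=f(V_\ell^{(\theta,\ell,i)})-f(V_{\ell-1}^{(\theta,-\ell,i)})$. We omit the index $\theta=0$. The \emph{standard scheme with base} $m\in\N$ has $\rho(r)=1/(2\sqrt r)$ and $M_{n,\ell}=m^{n-\ell}$. At every $(t,x)$ it has the same law as the approximation in \cite{HN}, which is written with Brownian increments.

The error is
\[
\err_n=\bigl(\E|\UU_n(0,0)-(u,\nabla_xu)(0,0)|^2\bigr)^{1/2}.
\]
The cost $\cost_n$ is the number of normal vectors used in one evaluation. Thus $\cost_0=0$ and $\cost_n=M_{n,0}+\sum_{\ell=1}^{n-1}M_{n,\ell}(1+\cost_\ell+\cost_{\ell-1})$. Induction gives
\begin{equation}\label{eq:cost}
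\cost_n\ge\max\Bigl\{2^{n-1},\prod_{\ell=0}^{n-1}M_{\ell+1,\ell}\Bigr\},\qquad\text{and}\quad m^n\le\cost_n\le(4m)^n\ \text{ for standard schemes}.
\end{equation}

MLP approximations originate in \cite{EHJK,HJKNW}. For gradient-dependent nonlinearities, polynomial cost is proved in \cite{HJK} when the coordinatewise Lipschitz constants have a sum which is bounded in $d$; see also \cite{NNW}. The nonlinearity in \eqref{eq:pde} violates this condition. Recently, Beretti et al.\ \cite{BDFJK} obtained polynomial cost with a different method, for bounded solutions and nonlinearities which, together with their gradients, are locally Lipschitz in the Euclidean norm uniformly in $d$.

The closest work to ours is that of Hutzenthaler and Nguyen \cite{HN}, who consider $\beta=0$, $g(x)=|x_1|$ and standard schemes. Their Theorem~1.1 states that $d^{-p}\err_n\to\infty$ as $d\to\infty$ for fixed $m=n>2p$. It is deduced from their Corollary~3.3, which says that
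\begin{equation}\label{eq:HN}
\frac{d^{n/2}}{(34m)^{n/2}\sqrt{n!}}-1\le\err_n\le6^{n+1}d^{(n+1)/2}\qquad\text{if }d\ge(1224m)^n\,n!.
\end{equation}
We know of no stronger lower bound. By \eqref{eq:cost}, the condition in \eqref{eq:HN} forces $\cost_n\le d$. So \eqref{eq:HN} leaves open whether a larger depth gives a small error at polynomial cost, even for $m=n$.

Our first theorem replaces this condition by $d\ge Cm\sqrt n$ and shows that the new condition is optimal up to the constant. It also shows that for $m=n$ the divergence affects the value itself and is not caused by rare events.

\begin{theorem}\label{thm:A}
There exists $C\ge2$ with the following properties. Let $d\ge3$, $\beta=0$, $g(x)=|x_1|$ and $n,m\in\N$, consider the standard scheme with base $m$ for \eqref{eq:pde}, and put $\Lambda=d/(m\sqrt n)$.
\begin{enumerate}[i)]
\item If $\Lambda\ge C$, then $(\Lambda/C)^{n/2}\le\err_n\le(C\Lambda)^{n/2}$.
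\item If $\Lambda\le1/C$ and $m\ge2$, then $\err_n\le C\sqrt\Lambda\,e^{-n/20}$.
\item Let $m=n$. If $n\ge C$ and $\Lambda\ge C$, then
$\P\bigl(|U_n(0,0)-u(0,0)|\le\Lambda^{n/4}\bigr)\le2(7/8)^n$. Moreover, for every $\delta>0$,
\[
\lim_{d\to\infty}\ \max_{2\le n\le(d/C)^{2/3}}\P\bigl(|U_n(0,0)-u(0,0)|\le\delta\bigr)=0.
\]
\item Fix $\alpha>0$ and $\varepsilon\in(0,1)$, and use the base $m=\lfloor n^\alpha\rfloor$ at depth $n$. Then, for all large $d$, the logarithm of the least cost with $\err_n\le\varepsilon$ lies between two positive constant multiples of $d^{2/(1+2\alpha)}\log d$.
\end{enumerate}
\end{theorem}

The exponent in iv) is $2/3$ for the choice $m=n$ of \cite{HN} and $4/3$ for the choice $m=\lfloor n^{1/4}\rfloor$ of \cite[Theorem~1.1]{HJK}. The instability is not special to this example. Theorem~\ref{thm:lower} proves it for a class which contains $f(z)=|z|$ and the smooth function $f(z)=\sqrt{1+|z|^2}-1$, with any fixed nonconstant Lipschitz function of finitely many coordinates as terminal condition.

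The example of \cite{HN} cannot exclude polynomial cost if $n$ and $m$ are chosen freely. Indeed, $\UU_1(0,0)$ is unbiased in that example, and $\err_1^2\le(d+3)/m$. Our second theorem shows that, with the drift $\beta=1$ and suitable terminal conditions, no scheme has polynomial cost.

\begin{theorem}\label{thm:B}
Let $\beta=1$ in \eqref{eq:pde}. Let $\cost^{\rm bias}(d,\varepsilon)$ be the infimum of $\cost_n$ over all schemes and all $n\in\N$ with $|\E[U_n(0,0)]-u(0,0)|\le\varepsilon$. Let $\cost^{\rm std}(d,\varepsilon)$ be the infimum of $\cost_n$ over all standard schemes and all $n\in\N$ with $\err_n\le\varepsilon$.
\begin{enumerate}[i)]
\item Let $g(x)=-e^{x_1}$, and let $\varepsilon_d\to0$ satisfy $\log\log(1/\varepsilon_d)=o(\log d)$. Then, as $d\to\infty$, both $\cost^{\rm bias}(d,\varepsilon_d)$ and $\cost^{\rm std}(d,\varepsilon_d)$ are of the form
\[
d^{\,(1+o(1))\log(1/\varepsilon_d)/\log\log(1/\varepsilon_d)}.
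\]
\item Let $g(x)=-\min\{1,e^{x_1-(\log d)^2}\}$, which is bounded by $1$ and $1$-Lipschitz, and let $\varepsilon_d=e^{-2(\log d)^2}$. Then, for all large $d$,
\[
\cost^{\rm bias}(d,\varepsilon_d)\ge(d/\varepsilon_d)^{\log d/(5\log\log d)}.
\]
\end{enumerate}
\end{theorem}

For instance, accuracy $1/d$ in i) costs $d^{(1+o(1))\log d/\log\log d}$. The lower bounds concern the bias, so averaging independent runs does not avoid them. They apply to the recursion \eqref{eq:mlp}, and we make no claim about other algorithms. In Theorem~\ref{thm:A} the window $1/C<\Lambda<C$ remains open.

We take from \cite{HN} the idea of bounding the variance from below by its top level and iterating the resulting time integrals. There the other levels are subtracted by means of upper bounds, which leads to the condition in \eqref{eq:HN}. We instead bound each level difference by the size of the next approximation, and we apply this estimate $2n$ times, after which the a priori bound is negligible. Exponential time weights with a rate proportional to the depth, and the use of a constant drift to slow down Picard iterations, appear in \cite{HKN}. Theorems~\ref{thm:A} and~\ref{thm:B} are proved at the ends of Sections~\ref{sec:ex} and~\ref{sec:cost}.

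\section{Upper bounds for MLP approximations with coercive nonlinearities}

We write $\|X\|_p=(\E|X|^p)^{1/p}$ and $\var X=\E|X-\E X|^2$, also for vectors. Suprema without a range are over $t\in[0,1)$ and $x\in\R^d$. We write $D_\ell$ for a field with the law of $D_\ell^{(0,\ell,1)}$. The generic variables $Z$ and $\RR_t$ and the Brownian motion $W$ are independent of each other and of all fields.

By induction, $\UU_n^\theta$ is continuous in $(t,x)$, its law does not depend on $\theta$, and it involves only variables whose index properly extends $\theta$. Hence the summands in \eqref{eq:mlp} are independent. If they are integrable, the sum over $\ell$ telescopes in expectation:
\begin{equation}\label{eq:mean}
\E\UU_n(t,x)=\E\Bigl[g(x+\sqrt{1-t}Z)\bigl(1,\tfrac{Z}{\sqrt{1-t}}\bigr)\Bigr]+\int_t^1\E\Bigl[f\bigl(V_{n-1}(s,x+\sqrt{s-t}Z)\bigr)\bigl(1,\tfrac Z{\sqrt{s-t}}\bigr)\Bigr]ds.
\end{equation}
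By Gronwall's inequality we mean the following fact: if $a,c\ge0$ and $b_j\le a+c\sum_{\ell=1}^{j-1}b_\ell$ for $1\le j\le n$, then $b_j\le a(1+c)^{j-1}$ for these $j$.

\begin{setting}\label{set}
Let $L\ge1$ and let $\Pi$ be an orthogonal projection in $\R^d$ of rank $k\ge2$. Let $f,g\in C(\R^d,\R)$ satisfy, for all $x,z\in\R^d$ and $s\in(0,1]$,
\begin{gather}
|f(z)|\le L|\Pi z|,\qquad|\Pi z|\le L(1+|f(z)|),\label{eq:f}\\
\|g(x+\sqrt sZ)-g(x)\|_4\le L\sqrt s,\qquad\var g(Z)\ge L^{-2}.\label{eq:g}
\end{gather}
Let $n,m\in\N$, consider the standard scheme with base $m$, and put $\lambda=k/(m\sqrt n)$.
\end{setting}

\begin{remark}[The summands]\label{rem}
In Setting~\ref{set}, $\Pi V_j(t,x)$ is the sum over $0\le\ell<j$ of independent averages of $m^{j-\ell}$ independent copies of $Y_\ell$, where
\[
Y_0=\frac{g(x+\sqrt{1-t}Z)-g(x)}{\sqrt{1-t}}\,\Pi Z,\qquad Y_\ell=2\sqrt{1-t}\,D_\ell\bigl(\RR_t,x+\sqrt{\RR_t-t}\,Z\bigr)\,\Pi Z\quad(\ell\ge1).
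\]
Put $K(t,s)=2\sqrt{(1-t)/(s-t)}$. The density of $\RR_t$ is $K(t,\cdot)/(4(1-t))$. Hence, for $\ell\ge1$,
\begin{equation}\label{eq:Y}
\E|Y_\ell|^2=\int_t^1K(t,s)\,\E\bigl[D_\ell(s,x+\sqrt{s-t}Z)^2\,|\Pi Z|^2\bigr]ds.
\end{equation}
For $\gamma>0$ we have
\begin{equation}\label{eq:K}
\int_t^1K(t,s)e^{\gamma(1-s)}ds\le2e^{\gamma(1-t)}\int_0^\infty r^{-1/2}e^{-\gamma r}dr\le4\gamma^{-1/2}e^{\gamma(1-t)}.
\end{equation}
\end{remark}

The $Y_\ell$ need not be centered, but the next lemma shows that their means are small.

\begin{lemma}\label{lem:var}
Let $\xi$ be standard normal in $\R^k$, $k\ge2$. Let $X$ be a real random variable, possibly dependent on $\xi$, such that $Y=X\xi$ is square integrable. Then the average $\bar Y$ of $M$ independent copies of $Y$ satisfies
\[
\var\bar Y\ge\tfrac1{2M}\E|Y|^2\qquad\text{and}\qquad\E|\bar Y|^2\le\bigl(\tfrac1k+\tfrac1M\bigr)\E|Y|^2.
\]
\end{lemma}
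\begin{proof}[Proof of Lemma~\ref{lem:var}]
For every unit vector $v$, the Cauchy-Schwarz inequality gives
$\langle\E Y,v\rangle^2\le\E|Y|^2\,\E[\langle\xi,v\rangle^2/|\xi|^2]=\E|Y|^2/k$.
Thus $|\E Y|^2\le\E|Y|^2/k$, and both claims follow.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume Setting~\ref{set} and $\lambda\ge1$. Then $\sup\|\Pi V_j(t,x)\|_2\le(20L)^n\lambda^{j/2}$ for $1\le j\le n$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $b_j=\sup e^{-n(1-t)/2}\|\Pi V_j(t,x)\|_2$. H\"older's inequality and \eqref{eq:g} give $\|Y_0\|_2\le L\sqrt{2k}$. For $\ell\ge1$, \eqref{eq:f}, \eqref{eq:Y} and \eqref{eq:K} give
\[
\|Y_\ell\|_2\le2L\sqrt k\,n^{-1/4}e^{n(1-t)/2}(b_\ell+b_{\ell-1}).
\]
Since $m\le k$, Lemma~\ref{lem:var} yields $\|\Pi V_j(t,x)\|_2\le\sqrt{2/m}\sum_{\ell<j}\|Y_\ell\|_2$. Therefore
\[
b_j\le2Ln^{1/4}\sqrt\lambda+6L\sqrt\lambda\sum_{\ell=1}^{j-1}b_\ell.
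\]
Gronwall's inequality gives $b_j\le n^{1/4}(7L\sqrt\lambda)^j$. The claim follows from $n^{1/4}e^{n/2}\le e^n$ and $7e\le20$.
\end{proof}

\section{Lower bounds for MLP approximations with coercive nonlinearities}

The obstacle to a lower bound is that the two terms of $D_\ell$ may cancel. We handle this with a family of seminorms. Put $p(t)=t(2-t)$ and, for a random field $X$ and an integer $j\ge0$,
\[
N_j(X)^2=\frac1k\int_0^1p(t)^{j/2}\,\E\bigl[|\Pi W_t|^2\,|X(t,W_t)|^2\bigr]dt.
\]
The number $N_j(X)$ depends only on the laws of the variables $X(t,x)$. It is nonincreasing in $j$ and at most $\sup\|X(t,x)\|_2$. The triangle inequality gives $N_j(f(V_\ell))\le N_j(D_\ell)+N_j(f(V_{\ell-1}))$. Together with \eqref{eq:f} and $f(V_0)=0$ this shows that
\begin{equation}\label{eq:tele}
N_j(\Pi V_\ell)\le L\Bigl(1+\sum_{i=1}^\ell N_j(D_i)\Bigr).
\end{equation}

\begin{lemma}\label{lem:step}
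Assume Setting~\ref{set} and $\lambda\ge1$, and let $1\le\ell<n$ and $0\le j<2n$. Then
\[
\var\bigl(\Pi V_{\ell+1}(0,0)\bigr)\ge\tfrac km\,N_0(D_\ell)^2\qquad\text{and}\qquad N_{j+1}(D_\ell)\le10\lambda^{-1/2}N_j(\Pi V_{\ell+1}).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Independence of the levels, Lemma~\ref{lem:var} and \eqref{eq:Y} give
\begin{equation}\label{eq:top}
\var\bigl(\Pi V_{\ell+1}(t,x)\bigr)\ge\frac1{2m}\int_t^1K(t,s)\,\E\Bigl[D_\ell(s,x+W_s-W_t)^2\,\frac{|\Pi(W_s-W_t)|^2}{s-t}\Bigr]ds.
\end{equation}
The first claim follows because $K(0,s)/s\ge2$.

Next let $0<t<s$. Given $W_s$, put $w=\Pi W_s$ and write $\Pi W_t=(t/s)w+\sigma\xi$, where $\sigma^2=t(s-t)/s$ and $\xi$ is standard normal in the range of $\Pi$. The component of $\Pi W_t$ along $w$ and the component of $w-\Pi W_t$ orthogonal to $w$ are conditionally independent. Keeping only these components, we obtain
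\[
\E\bigl[|\Pi W_t|^2\,|\Pi(W_s-W_t)|^2\,\big|\,W_s\bigr]\ge(t/s)^2|w|^2\,(k-1)\sigma^2=(k-1)(s-t)(t/s)^3|\Pi W_s|^2.
\]
This, \eqref{eq:top} at $x=W_t$, and Tonelli's theorem yield
\begin{equation}\label{eq:I}
N_j(\Pi V_{\ell+1})^2\ge\frac{k-1}{2mk}\int_0^1I(s)\,\E\bigl[|\Pi W_s|^2D_\ell(s,W_s)^2\bigr]ds,
\end{equation}
where $I(s)=\int_0^sp(t)^{j/2}(t/s)^3K(t,s)\,dt$.

We have $p(s)-p(t)\ge(s-t)(1-t)$, and hence $K(t,s)\ge p'(t)/\sqrt{p(s)-p(t)}$. Moreover, $t/s\ge p(t)/(2p(s))$ and $j/2+3\le4n$. The substitution $v=p(t)/p(s)$ therefore gives
\[
I(s)\ge\frac{p(s)^{(j+1)/2}}8\int_{1-1/(8n)}^1\frac{v^{4n}}{\sqrt{1-v}}\,dv\ge\frac{p(s)^{(j+1)/2}}{24\sqrt n}.
\]
Since $k-1\ge k/2$, the right-hand side of \eqref{eq:I} is at least $\lambda N_{j+1}(D_\ell)^2/96$.
\end{proof}

The noise which is amplified in this way enters at the first level.

\begin{lemma}\label{lem:first}
Assume Setting~\ref{set} and put $a=L^{-9}/120$. Then $\var(\Pi V_1(0,0))\ge a^2k/m$ and $N_{2n}(\Pi V_1)\ge a\sqrt\lambda$.
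\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:first}]
Fix $t\in[0,1)$ and put $G=(g(W_1)-g(W_t))/\sqrt{1-t}$ and $\xi=\Pi(W_1-W_t)/\sqrt{1-t}$. Let $g_i$ be the component of degree $i$ in the Hermite expansion of $g$. Then
\[
(1-t)\E G^2\ge\E\bigl|g(W_1)-\E[g(W_1)|W_t]\bigr|^2=\sum_{i\ge1}(1-t^i)\|g_i(Z)\|_2^2\ge(1-t)\var g(Z).
\]
So \eqref{eq:g} gives $\E G^2\ge L^{-2}$ and $\E G^4\le L^4$.

Put $\delta=L^{-8}/24$. Chernoff's bound gives $\P(|\xi|^2<\delta k)\le(e\delta)^{k/2}\le L^{-8}/8$. Hence the event $B=\{|\xi|^2\ge\delta k,\ |\Pi W_t|^2\ge\delta kt\}$ satisfies $\P(B^c)\le L^{-8}/4$. By the Cauchy-Schwarz inequality, $\E[G^2\mathbf 1_B]\ge L^{-2}/2$.

For $t=0$, Lemma~\ref{lem:var} now gives $\var(\Pi V_1(0,0))\ge\delta k/(4L^2m)$. For general $t$ it gives
\[
\E\bigl[|\Pi W_t|^2|\Pi V_1(t,W_t)|^2\bigr]\ge\frac1{2m}\E\bigl[|\Pi W_t|^2G^2|\xi|^2\bigr]\ge\frac{\delta^2k^2t}{4L^2m}.
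\]
If $1-t\le1/(2\sqrt n)$, then $p(t)^n\ge3/4$ and $t\ge1/2$. Thus $N_{2n}(\Pi V_1)^2\ge3\delta^2\lambda/(64L^2)$. Both claims follow because $a=\delta/(5L)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume Setting~\ref{set}, put $\eta=L^{-9}/(120(20L)^3)$, and assume $\lambda\ge4/\eta^2$. Then
\[
(\eta^2\lambda)^n\le\var\bigl(\Pi V_n(0,0)\bigr)\le\E|\Pi V_n(0,0)|^2\le(400L^2\lambda)^n.
\]
In particular, $\|V_n(0,0)-v\|_2\ge(\eta^2\lambda)^{n/2}$ for every $v\in\R^d$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Proposition~\ref{prop:upper}. Let $a$ be as in Lemma~\ref{lem:first}, so that $\eta=a/(20L)^3$. That lemma settles the case $n=1$. Let $n\ge2$ and put
\[
q=\eta\sqrt\lambda\ge2,\qquad y_j=\sum_{\ell=1}^{n-1}q^{-\ell}N_j(D_\ell),\qquad z=q^{-(n-1)}N_0(D_{n-1}).
\]
The term $\ell=n-1$ of $y_{j+1}$ is at most $z$. To the other terms we apply Lemma~\ref{lem:step} and \eqref{eq:tele}. Since $\sum_{\ell\ge i-1}q^{-\ell}\le2q^{1-i}$, we obtain for $0\le j<2n$ that
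\begin{equation}\label{eq:rec}
y_{j+1}\le z+\frac{10L}{\sqrt\lambda}\sum_{\ell=1}^{n-2}q^{-\ell}\Bigl(1+\sum_{i=1}^{\ell+1}N_j(D_i)\Bigr)\le z+\frac{10L}{\sqrt\lambda}(1+2qy_j)\le z+1+20L\eta\,y_j.
\end{equation}
Proposition~\ref{prop:upper} and \eqref{eq:f} give $y_0\le2L(20L)^n\sum_{\ell=1}^{n-1}\eta^{-\ell}\le(20L/\eta)^n$. We iterate \eqref{eq:rec} $2n$ times and use $20L\eta\le1/2$. This yields
\[
y_{2n}\le2(z+1)+(20L\eta)^{2n}(20L/\eta)^n=2z+2+a^n\le2z+3.
\]
On the other hand, Lemma~\ref{lem:first} and \eqref{eq:tele} give
\[
a\sqrt\lambda\le L\bigl(1+N_{2n}(D_1)\bigr)\le Lq(1+y_{2n}).
\]
Thus $1+y_{2n}\ge a/(L\eta)=8000L^2$, and consequently $z\ge1$. The first part of Lemma~\ref{lem:step} now gives $\var(\Pi V_n(0,0))\ge\lambda q^{2(n-1)}\ge(\eta^2\lambda)^n$.
\end{proof}

\section{The stability threshold for the first example}\label{sec:ex}

From now on $d\ge3$, $\Pi z=(0,z_2,\dots,z_d)$, and $g$ depends only on $x_1$. We write $\chi=|\Pi Z|$. By \eqref{eq:mlp} we have $V_n^\theta(t,x)=\sum_\nu c_\nu Z^\nu$ with random scalars $c_\nu$, where $\nu$ runs through the indices $(\theta,0,-i)$ and $(\theta,\ell,i)$ displayed there. We call the corresponding $\Pi Z^\nu$ the \emph{outer vectors} of $V_n^\theta$, and we put $S_n^\theta(t,x)=\sum_\nu c_\nu^2$.

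\begin{lemma}\label{lem:gauss}
Consider any scheme, and condition on all underlying random variables except the outer vectors of $V_n^\theta$. Then $S_n^\theta(t,x)$ is determined, and $\Pi V_n^\theta(t,x)$ has the conditional law of $S_n^\theta(t,x)^{1/2}\,\Pi Z$. Moreover, $\E\chi\ge\sqrt{d/3}$, and the density of $\chi$ is at most $2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By induction, all fields depend on $x$ only through $x_1$. So the $c_\nu$ do not involve the outer vectors, which proves the first claim. We have $\E\chi^2=d-1$ and $\E\chi^4=d^2-1$. H\"older's inequality therefore gives $\E\chi\ge(d-1)/\sqrt{d+1}\ge\sqrt{d/3}$.

The density $\varphi$ of $\chi$ is maximal at $r_0=\sqrt{d-2}$, and $(\log\varphi)''\ge-2$ on $[r_0,\infty)$. Hence $1\ge\varphi(r_0)\int_0^\infty e^{-r^2}dr$, and so $\varphi(r_0)\le2$.
\end{proof}

In the rest of this section we consider the situation of Theorem~\ref{thm:A}. Thus $f(z)=|\Pi z|$, $g(x)=|x_1|$ and $\Lambda=d/(m\sqrt n)$. The letter $C$ denotes absolute constants whose value may change.

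\begin{remark}[Other starting points]\label{rem:scale}
Let $t\le1/2$, $\tau=1-t$ and $x\in\R^d$. The fields $(s,y)\mapsto V^\theta_\ell(t+\tau s,x+\sqrt\tau y)$ satisfy the gradient part of the standard recursion with nonlinearity $\sqrt\tau f$ and terminal condition $y\mapsto|x_1/\sqrt\tau+y_1|$. For every $b\in\R$ the density of $|b+Z_1|$ is at most $1$, so its variance is at least $1/12$. These data therefore satisfy Setting~\ref{set} with $L=4$ and $k=d-1$. Hence Theorem~\ref{thm:lower} applies at every such $(t,x)$, with $\Lambda/2\le\lambda\le\Lambda$.
\end{remark}

\begin{proposition}\label{prop:stable}
If $m\ge2$ and $\Lambda\le1/500$, then $\err_n^2\le C\Lambda e^{-n/10}$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $v_j=\sup e^{-n(1-t)/10}\var\UU_j(t,x)$. By Lemma~\ref{lem:gauss}, $\Pi V_j$ is centered, so that $\E[f(V_j)^2]\le\var\UU_j$. Since $f\ge0$, it follows that $\E D_\ell^2\le\var\UU_\ell+\var\UU_{\ell-1}$ pointwise.

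Before averaging, a terminal summand in \eqref{eq:mlp} has second moment at most $\E[Z_1^2(1+|Z|^2)]=d+3\le3d$. A summand of level $\ell\ge1$ has second moment at most $2d\int_t^1K(t,s)\sup_y\E D_\ell(s,y)^2\,ds$. Independence and \eqref{eq:K} with $\gamma=n/10$ give
\[
v_j\le3\,\frac dm\,2^{-(j-1)}+26\Lambda\sum_{\ell=1}^{j-1}2^{-(j-1-\ell)}(v_\ell+v_{\ell-1}).
\]
Induction now shows that $v_j\le6(d/m)(3/4)^{j-1}$. Indeed, the induction hypothesis bounds the sum by $56(d/m)(3/4)^{j-1}$, and $26\cdot56\,\Lambda\le3$.

The first term in \eqref{eq:mean} equals $(u,\nabla_xu)(t,x)$. Since $|\E[XZ]|\le\|X\|_2$ for real $X$, the second term has norm at most $3\sup\|f(V_{n-1})\|_2$. Therefore
\[
\err_n^2\le e^{n/10}(v_n+9v_{n-1})\le104\,\Lambda\sqrt n\,\bigl(\tfrac34e^{1/10}\bigr)^n\le C\Lambda e^{-n/10}.\qedhere
\]
\end{proof}

We turn to divergence in probability. Moment bounds show that $S_\ell$ is large with at least exponentially small probability. The branching of the recursion then raises this probability to $1/2$ within $O(n/\log n)$ further levels.

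\begin{proposition}\label{prop:prob}
There exist absolute constants $A,C_0$ such that, if $m=n\ge C_0$ and $\Lambda\ge C_0$, then
\[
\P\bigl(S_{n-1}(t,x)\ge A^{-16n}\Lambda^{3n/4}\bigr)\ge\tfrac12\qquad\text{for all }t\in[0,\tfrac14],\ x\in\R^d.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:prob}]
Let $1\le\ell\le n$. Lemma~\ref{lem:gauss} gives $\E[f(V_\ell)^2]=(d-1)\E S_\ell$ and $\E[f(V_\ell)^4]\le d^2\E S_\ell^2$. By Proposition~\ref{prop:upper}, $d\,\E S_\ell\le C^n\Lambda^\ell$ everywhere. By Theorem~\ref{thm:lower} at depth $\ell$ and Remark~\ref{rem:scale}, $d\,\E S_\ell(t,x)\ge C^{-n}\Lambda^\ell$ for $t\le1/2$.

Put $\gamma_\ell=d^2\sup\E S_\ell^2$. The coefficients $c_\nu$ are independent, so $\E S_\ell^2\le(\E S_\ell)^2+\sum_\nu\E c_\nu^4$. The terminal level contributes at most $3m^{-3}$ to the last sum, and level $i\ge1$ contributes at most $16m^{-3}(\gamma_i+\gamma_{i-1})$. Since $d^2/m^3=\Lambda^2$, we get
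\[
\gamma_\ell\le C^n\Lambda^{2\ell}+32\Lambda^2\sum_{i=1}^{\ell-1}\gamma_i.
\]
Gronwall's inequality for $\Lambda^{-2\ell}\gamma_\ell$ yields $\gamma_\ell\le C^n\Lambda^{2\ell}$. We now use $d=n^{3/2}\Lambda$ and the Paley-Zygmund inequality $\P(S\ge\E S/2)\ge(\E S)^2/(4\E S^2)$. They give an absolute constant $A\ge e$ such that
\begin{equation}\label{eq:PZ}
\P\bigl(S_\ell(t,x)\ge A^{-n}\Lambda^{\ell-1}\bigr)\ge A^{-n}\qquad(1\le\ell\le n,\ t\le1/2,\ x\in\R^d).
\end{equation}

Let $j=\lceil4n\log A/\log n\rceil$. We take $C_0\ge1024$ so large that $j+2\le n/4$, and we put $\ell=n-1-j$. For $0\le i\le j$ let
\[
y_i=(32n^2)^{-i}A^{-n}\Lambda^{\ell-1},\qquad\pi_i=\inf\bigl\{\P(S_{\ell+i}(t,x)\ge y_i)\colon t\le\tfrac12-\tfrac i{2n},\ x\in\R^d\bigr\}.
\]
Let $i<j$ and $t\le\frac12-\frac{i+1}{2n}$. The sum $S_{\ell+i+1}(t,x)$ contains the squares of $n$ independent coefficients of the form $2\sqrt{1-t}\,D_{\ell+i}/n$. Consider one of them. Its time variable satisfies $\rr\le1/(2n)$ with probability $(2n)^{-1/2}$. Given such a sampling point, the first term of $D_{\ell+i}$ has $S_{\ell+i}\ge y_i$ with probability at least $\pi_i$. Given this as well, Lemma~\ref{lem:gauss} shows that $|D_{\ell+i}|\ge\sqrt{y_i}/8$ with probability at least $1/2$. In that case the squared coefficient is at least $y_{i+1}$. Hence
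\[
\pi_{i+1}\ge1-\exp\bigl(-\sqrt{n/8}\,\pi_i\bigr)\ge\min\{\tfrac12,n^{1/4}\pi_i\}.
\]
By \eqref{eq:PZ} and $n^{j/4}\ge A^n$ we obtain $\pi_j\ge1/2$. Finally, $(32n^2)^j\le n^{3j}\le A^{15n}$, $\ell-1\ge3n/4$, and $\frac12-\frac j{2n}\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The lower bound in i) follows from Theorem~\ref{thm:lower} and Remark~\ref{rem:scale}. Let $V_{n,1}$ be the first coordinate of $V_n$. The triangle inequality in \eqref{eq:mlp} gives
\[
\|(U_n,V_{n,1})(0,0)\|_2\le2+3\sum_{\ell=1}^{n-1}\sup\|D_\ell\|_2.
\]
This, Proposition~\ref{prop:upper} and $|(u,\nabla_xu)(0,0)|\le1$ give the upper bound in i). Proposition~\ref{prop:stable} gives ii).

For iii) let $m=n\ge2$. For $1\le i\le n$ let $\theta_i=(0,n-1,i)$, and let $S^i$ be the value of $S_{n-1}^{\theta_i}$ at the point $(\rr^{\theta_i},\sqrt{\rr^{\theta_i}}Z^{\theta_i})$. Put $T_i=2\sqrt{\rr^{\theta_i}S^i}/n$. Condition on everything except the outer vectors of the fields $V_{n-1}^{\theta_i}$. By Lemma~\ref{lem:gauss}, $U_n(0,0)$ then has the law of a constant plus $\sum_iT_i\chi_i$, where the $\chi_i$ are independent copies of $\chi$. The density bound implies
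\begin{equation}\label{eq:anti}
\P\bigl(|U_n(0,0)-u(0,0)|\le\delta\bigr)\le\E\bigl[\min\{1,4\delta/\max\nolimits_iT_i\}\bigr].
\end{equation}

Let $n,\Lambda\ge C_0$. We have $\P(\frac1{16}\le\rr^{\theta_i}\le\frac14)=\frac14$. So by Proposition~\ref{prop:prob} each of the independent variables $T_i$ is at least $A^{-8n}\Lambda^{3n/8}/(2n)$ with probability at least $1/8$. For $\delta=\Lambda^{n/4}$, the right-hand side of \eqref{eq:anti} is therefore at most $(7/8)^n+8nA^{8n}\Lambda^{-n/8}$. This is at most $2(7/8)^n$ once $\Lambda$ exceeds an absolute constant.

In view of this bound, it suffices to prove the limit in iii) for each fixed $n\ge2$. For $n\ge3$ we keep one coefficient of level $1$ in $S^1$ and apply Lemma~\ref{lem:gauss} to the copy of $V_1$ in it. This bounds $T_1$ from below by a variable distributed as $Q\chi$, where $Q>0$ almost surely and the law of $Q$ does not depend on $d$. So $T_1\to\infty$ in probability, and \eqref{eq:anti} applies. For $n=2$ all summands of $U_2(0,0)$ are nonnegative, and a summand of level $1$ is itself of the form $Q\chi$. This proves iii).

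For iv) put $n_d=d^{2/(1+2\alpha)}$. By i), $\err_n\ge1$ for all $n$ up to a small constant multiple of $n_d$. By ii), $\err_n\le\varepsilon$ if $d$ is large and $n$ is at least a large constant multiple of $n_d$. Now apply \eqref{eq:cost}.
\end{proof}

\section{Cost bounds for the second example with arbitrary sample sizes}\label{sec:cost}

In this section $f(z)=z_1+|\Pi z|$. For $g(x)=-e^{x_1}$, the Picard error and the bias caused by sampling have the same sign. As a consequence, a reduction of the bias at one level is undone at the next level unless that level uses many samples. The following deterministic lemma makes this precise. Its test functions are the iterated convolutions familiar from the construction of smooth cutoff functions; see \cite[Section~1.3]{Hor}. We write $(Jh)(t)=\int_t^1h(s)\,ds$.

\begin{lemma}\label{lem:det}
Let $n\in\N$, let $h_0,\dots,h_{n-1}\colon[0,1)\to[0,\infty)$ be integrable with $h_0\ge1$, and let $\mathcal I\subseteq\{1,\dots,n-2\}$ have $r$ elements. Assume that
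\[
h_\ell\ge Jh_{\ell-1}\quad(1\le\ell\le n-1),\qquad h_{\ell+1}\ge2n^2J|h_\ell-h_{\ell-1}|\quad(1\le\ell\le n-2,\ \ell\notin\mathcal I).
\]
Then $\int_0^1h_{n-1}\ge e^{-1}(2r+4)^{-r-2}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $N=r+1+n$, $a_0=\dots=a_{r+1}=1/(2r+4)$ and $a_{r+2}=\dots=a_N=1/(2n)$. These numbers sum to $1$. Let $\psi_j$ be the convolution of the uniform densities on $[0,a_j],\dots,[0,a_N]$, and let $\phi_j=\psi_j/(a_0\cdots a_{j-1})$. Then $\phi_0$ is a probability density on $[0,1]$. For $j<N$ we have $\psi_j(t)=a_j^{-1}\int_{t-a_j}^t\psi_{j+1}$, and hence
\[
\phi_j\le(a_0\cdots a_j)^{-1}\qquad\text{and}\qquad\phi_j(t)\le\int_0^t\phi_{j+1}.
\]
The second inequality gives $\int_0^1\phi_jh\le\int_0^1\phi_{j+1}Jh$ for every $h\ge0$.

Put $A_\ell^j=\int_0^1\phi_jh_\ell$. The assumptions and $h_{\ell-1}\le h_\ell+|h_\ell-h_{\ell-1}|$ give, for $1\le\ell\le n-1$ and $j<N$,
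\[
A^j_{\ell-1}\le
\begin{cases}
A_\ell^{j+1}&\text{if }\ell\in\mathcal I\cup\{n-1\},\\
A^j_\ell+(2n^2)^{-1}A_{\ell+1}^{j+1}&\text{otherwise}.
\end{cases}
\]
We start from $A_0^0\ge1$ and apply these rules until all lower indices equal $n-1$. The upper index never exceeds the lower one, so it stays below $N$.

Each resulting term is determined by the set of those $\ell$ at which the summand $(2n^2)^{-1}A_{\ell+1}^{j+1}$ was selected. If this set has $i$ elements, the term is $(2n^2)^{-i}A_{n-1}^j$ with $j\le r+1+i$. For such $j$ we have $\phi_j\le(2r+4)^{r+2}(2n)^i$. Consequently,
\[
1\le(2r+4)^{r+2}\sum_{i=0}^n\binom ni n^{-i}\int_0^1h_{n-1}\le e\,(2r+4)^{r+2}\int_0^1h_{n-1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bias}
Let $g(x)=-e^{x_1}$. For every scheme and every $n\in\N$ there is an integer $r\ge0$ such that
\[
\E[U_n(0,0)]-u(0,0)\ge\tfrac12(2r+4)^{-r-2}\qquad\text{and}\qquad\cost_n\ge\Bigl(\frac d{12n^4}\Bigr)^r.
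\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Here $u(t,x)=-e^{x_1+3(1-t)/2}$, so that
\[
u(t,0)=-e^{(1-t)/2}+\int_t^1e^{(s-t)/2}u(s,0)\,ds.
\]
Since $f$ is positively homogeneous, induction gives $\UU_\ell(t,x)=e^{x_1}\UU_\ell(t,0)$. In first moments the density $\rho$ cancels, and the singularity $(s-t)^{-1/2}$ is integrable. So induction also gives $\sup_t\E|\UU_\ell(t,0)|<\infty$. We insert $\E e^{bZ_1}=\E[e^{bZ_1}Z_1/b]=e^{b^2/2}$ into \eqref{eq:mean} and obtain
\begin{equation}\label{eq:bias}
\E U_{\ell+1}(t,0)-u(t,0)=\E V_{\ell+1,1}(t,0)-u(t,0)=\int_t^1e^{(s-t)/2}\bigl(\E f(V_\ell(s,0))-u(s,0)\bigr)ds.
\end{equation}
Put $h_\ell(t)=e^{-(1-t)/2}(\E f(V_\ell(t,0))-u(t,0))$. Then $h_0(t)=e^{1-t}\ge1$, and \eqref{eq:bias} gives
\[
h_{\ell+1}(t)=(Jh_\ell)(t)+e^{-(1-t)/2}\,\E|\Pi V_{\ell+1}(t,0)|.
\]
In particular $h_{\ell+1}\ge Jh_\ell\ge0$.

Let $\ell\ge1$ and $M=M_{\ell+1,\ell}$. We keep the $M$ coefficients of level $\ell$ in $S_{\ell+1}$ and use $(\sum c_\nu^2)^{1/2}\ge M^{-1/2}\sum|c_\nu|$ for them. Lemma~\ref{lem:gauss} then gives
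\begin{align*}
\E|\Pi V_{\ell+1}(t,0)|&\ge\sqrt{\frac d{3M}}\int_t^1\frac{\E|D_\ell(s,\sqrt{s-t}Z)|}{\sqrt{s-t}}\,ds\\
&\ge\sqrt{\frac d{3M}}\int_t^1e^{(s-t)/2}|\E D_\ell(s,0)|\,ds=\sqrt{\frac d{3M}}\;e^{(1-t)/2}\,(J|h_\ell-h_{\ell-1}|)(t).
\end{align*}
So Lemma~\ref{lem:det} applies with $\mathcal I=\{1\le\ell\le n-2\colon M_{\ell+1,\ell}>d/(12n^4)\}$. By \eqref{eq:bias} the bias equals $e^{1/2}\int_0^1h_{n-1}$, which gives the first claim. The second claim follows from \eqref{eq:cost}.
\end{proof}

The matching upper bound is attained by standard schemes.

\begin{proposition}\label{prop:match}
Let $g(x)=-e^{x_1}$. There is an absolute constant $A\in\N$ such that, for every $n\ge2$, the standard scheme with base $m=A^2n^4d$ satisfies $\err_n\le4(2e/n)^n$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:match}]
Put $\|X\|_*=\sup_te^{-(n+1)(1-t)}\|X(t,0)\|_2$, $w_j=\|f(V_j)-u\|_*$ and $\sigma_j=\|\UU_j-\E\UU_j\|_*$. Then $w_0\le1$. By \eqref{eq:bias}, both $\|\E U_j-u\|_*$ and $\|\E V_{j,1}-u\|_*$ are at most $w_{j-1}/n$. Since $\Pi V_j$ is centered, it follows that $w_j\le w_{j-1}/n+2\sigma_j$.

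Next we use independence in \eqref{eq:mlp}, the identity $D_\ell(s,y)=e^{y_1}D_\ell(s,0)$, and the bound $\E[(1+Z_1^2)e^{2|Z_1|}(1+|Z|^2)]=O(d)$. They give an absolute constant $C_1\ge1$ with
\[
\sigma_j\le C_1\sqrt d\Bigl(m^{-j/2}+\sum_{\ell=1}^{j-1}m^{-(j-\ell)/2}(w_\ell+w_{\ell-1})\Bigr).
\]
Let $A\ge5C_1$, $B=An^2$ and $q=2/n\le1$. Then $Bq\ge2$ and $\sqrt d\,m^{-i/2}\le B^{-i}$ for $i\ge1$. If $w_\ell\le q^\ell$ for all $\ell<j$, we get $\sigma_j\le5C_1q^j/(Bq^2)\le q^j/4$, and hence $w_j\le q^j$. So these bounds hold for all $j\ge1$. Since $\nabla_xu=(u,0,\dots,0)$, we conclude that
\[
\err_n\le e^{n+1}(2w_{n-1}/n+\sigma_n)\le4(2e/n)^n.\qedhere
\]
\end{proof}

The last lemma allows us to truncate the terminal condition.

\begin{lemma}\label{lem:trunc}
Let $\kappa\ge1$ and $B=(1+\kappa+\sqrt d)^2$. Let $u,\UU_n$ belong to $g(x)=-\min\{1,e^{x_1-\kappa}\}$ and let $\tilde u,\tilde\UU_n$ belong to $\tilde g(x)=-e^{x_1-\kappa}$, with the same scheme and the same random variables. Then
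\[
\E|\UU_n(0,0)-\tilde\UU_n(0,0)|\le(9B)^ne^{-\kappa^2/2}\qquad\text{and}\qquad|u(0,0)-\tilde u(0,0)|\le e^{\kappa-\kappa^2/2}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
The function $g-\tilde g=(e^{x_1-\kappa}-1)^+$ and its almost everywhere derivative are bounded by $e^{\kappa(x_1-\kappa)}$. Together with \eqref{eq:u} this gives the second claim.

Put $\omega(t,x)=e^{\kappa(x_1-\kappa)+\kappa^2(1-t)/2}$ and $b_j=\sup\omega^{-1}\E|\UU_j-\tilde\UU_j|$. A shift of the Gaussian measure shows that $\E[e^{cZ_1}(1+|Z|)^2]\le Be^{c^2/2}$ for $0\le c\le\kappa$. So the terminal parts of the two recursions differ in $L^1$ by at most
\[
e^{\kappa(x_1-\kappa)}\Bigl(1+\E\bigl[(1+e^{\kappa\sqrt{1-t}Z_1})(1+|Z|)^2\bigr]\Bigr)\le3B\,\omega(t,x).
\]
Since $f$ is $2$-Lipschitz, the parts of level $\ell\ge1$ differ by at most
\[
2(b_\ell+b_{\ell-1})\int_t^1\frac{\E[\omega(s,x+\sqrt{s-t}Z)(1+|Z|)]}{\sqrt{s-t}}\,ds\le4B(b_\ell+b_{\ell-1})\,\omega(t,x).
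\]
Thus $b_j\le3B+8B\sum_{\ell=1}^{j-1}b_\ell$, and Gronwall's inequality gives $b_n\le(9B)^n$. Finally, $\omega(0,0)=e^{-\kappa^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
For i) put $s_d=\log(1/\varepsilon_d)/\log\log(1/\varepsilon_d)$. Then $s_d\to\infty$ and $s_d=d^{o(1)}$. Clearly $\cost^{\rm bias}\le\cost^{\rm std}$.

The least $n$ with $4(2e/n)^n\le\varepsilon_d$ is $(1+o(1))s_d$. Proposition~\ref{prop:match} and \eqref{eq:cost} therefore give
\[
\cost^{\rm std}(d,\varepsilon_d)\le(4A^2n^4d)^n=d^{(1+o(1))s_d}.
\]
Conversely, consider a scheme and a depth $n$ with bias at most $\varepsilon_d$ and $\cost_n\le d^{s_d}$. By \eqref{eq:cost}, $n\le1+s_d\log_2d=d^{o(1)}$. The integer $r$ of Proposition~\ref{prop:bias} satisfies $(r+2)\log(2r+4)\ge\log(1/(2\varepsilon_d))$, so that $r\ge(1-o(1))s_d$. Hence $\cost_n\ge(d/(12n^4))^r\ge d^{(1-o(1))s_d}$, uniformly over these schemes. This proves i).

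For ii) put $\kappa=(\log d)^2$ and $H_d=(\log d)^3/\log\log d$. Consider a scheme and a depth $n$ with bias at most $\varepsilon_d=e^{-2\kappa}$ and $\log\cost_n\le H_d$. Then $n=O(H_d)$ by \eqref{eq:cost}, so that $n\log(9B)=o(\kappa^2)$ in Lemma~\ref{lem:trunc}. By positive homogeneity of $f$, the field $e^\kappa\tilde\UU_n$ is the approximation for the terminal condition $-e^{x_1}$. For large $d$, its bias is therefore at most
\[
e^\kappa\bigl(e^{-2\kappa}+(9B)^ne^{-\kappa^2/2}+e^{\kappa-\kappa^2/2}\bigr)\le2e^{-\kappa}.
\]
Part i) with accuracy $2e^{-\kappa}$ gives $\log\cost_n\ge(\frac12-o(1))H_d$. Thus $\log\cost^{\rm bias}(d,\varepsilon_d)\ge(\frac12-o(1))H_d$. The logarithm of the bound claimed in ii) is $(\frac25+o(1))H_d$, so ii) follows.
\end{proof}

\end{document}
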